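# Tightly Robust Optimization without a Unique Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision computed from estimated constraints should be feasible with high probability and should cost little more than the true optimum. Yabe and Maehara showed that, when the optimum is unique, the value-at-risk of a robust solution is asymptotically independent of the parameter dimension $d$. We remove the uniqueness assumption and determine the best possible leading constant. The result covers every compact convex problem with a Slater point and, for almost every right-hand side, every compact continuous problem. Our algorithm approaches this constant arbitrarily closely, and no algorithm beats it on a parameter set of positive measure. Generically, the constant is bounded in terms of the entropy of the weighted shadow prices, whatever $d$ and the number of constraints are. We also prove a finite-sample guarantee for an ordinary ellipsoid on arbitrary problems, averaged over the true parameter. For Gaussian samples it needs only $n\gg d$.

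## 1 Introduction

### 1.1 Problem Setting

We consider the problem
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,\theta):=b(x)+V(x)\theta\ge 0 .\tag{1}$$
The domain $\mathcal X\subset\mathbf R^m$ is compact. The maps $f:\mathcal X\to\mathbf R$, $b:\mathcal X\to\mathbf R^K$ and $V:\mathcal X\to\mathbf R^{K\times d}$ are continuous, and $v_k(x)^\top$ is row $k$ of $V(x)$. Inequalities and minima of vectors are componentwise. We observe i.i.d. samples $\theta^1,\dots,\theta^n$ with unknown mean $\theta^*$ and unknown covariance $\Sigma\succ0$.

Put $f^*(x)=f(x)$ if $g(x,\theta^*)\ge0$. Put $f^*=\infty$ otherwise, and also when no decision is returned. Fix $\delta\in(0,1)$ and let $\mathrm{VaR}_\delta[Y]=\inf\{a:\Pr(Y\le a)\ge1-\delta\}$.

**Problem 1.** Compute from the samples a decision $\hat x$ with $\mathrm{VaR}_\delta[f^*(\hat x)]$ as small as possible.

We write $\phi^*$ and $S$ for the optimal value and the optimal set of (1) at $\theta^*$. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $\chi_1^{-1}(1-a)=\Phi^{-1}(1-a/2)$. The centered normal law with covariance $\Gamma$ is $\mathcal N_\Gamma$.

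### 1.2 Standard Approach

Let $r_k(x;\Gamma)=(v_k(x)^\top\Gamma v_k(x))^{1/2}$ and $r(x)=r(x;\Sigma)$. Robust optimization over an ellipsoid of scale $\lambda\ge0$ solves
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,\theta)\ge\lambda\, r(x;\Gamma).\tag{2}$$
Let $\hat x_n(\lambda)$ solve (2) at the sample mean $\hat\theta_n$ and sample covariance $\hat\Sigma_n$. Let $\Psi(\theta,\lambda)$ be the optimal value of (2) for $\Gamma=\Sigma$.

A confidence ellipsoid requires $\lambda\asymp\sqrt{d/n}$. Yabe and Maehara [17] posed Problem 1 for decisions of the form $\hat x_n(\hat\lambda)$, and chose $\hat\lambda$ by empirical domain reduction. When $S$ is a single point, the proof of their main theorem gives
$$\mathrm{VaR}_\delta[f^*(\hat x_n(\hat\lambda))]\le\Psi(\theta^*,\bar\lambda_n),\qquad \lim_{n\to\infty}\sqrt n\,\bar\lambda_n\le 2\chi_1^{-1}(1-\delta/K).\tag{3}$$
Their statement omits the factor 2. It appears in their proof, and Theorem 14 below shows that it is necessary for $K=1$, so we compare with (3). Their procedure requires known moment bounds and $n\gtrsim d^4$.

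### 1.3 Our Approach and Results

**Theorem 2 (Informal version of Theorems 14 and 15).** Suppose that (1) is convex with a Slater point, or is arbitrary with a generic right-hand side. The optimum need not be unique. Then the best achievable value-at-risk is
$$\phi^*+\frac{c^*(\delta)}{\sqrt n}$$
to first order, where $c^*(\delta)$ is given in Definition 12. Algorithm 1 comes arbitrarily close to this constant whenever the covariance is finite. For Gaussian samples, no algorithm improves on it outside a null set of parameters.

In the units of (3), the optimal constant is at most $2\chi_1^{-1}(1-\delta/K)$. For a generic right-hand side it is at most
$$\min\Big\{\chi_1^{-1}(1-\delta/K),\ \sqrt{2H+2\log(1/\delta)}\Big\}+\chi_1^{-1}(1-\delta).\tag{4}$$
Here $H\le\log K$ is the entropy of the shadow prices, weighted by the standard deviations of the constraints. For large $K$, (4) is at most about half of (3), and it stays bounded if $H$ does.

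The second result keeps the ellipsoid (2) and holds at a finite sample size.

**Theorem 3 (Informal version of Theorem 18).** Let the samples be Gaussian, let $\theta^*$ be drawn from $\mathcal N(\theta_0,\Sigma)$, and let $d=o(n)$. There is a deterministic scale $\lambda$ such that, for every problem (1), $f^*(\hat x_n(\lambda))\le\Psi(\theta^*,\bar\lambda_n)$ with probability at least $1-\delta-o(1)$, where
$$\sqrt n\,\bar\lambda_n=(1+o(1))\,\chi_1^{-1}(1-\delta/K)+\chi_1^{-1}(1-\delta).$$

#### 1.3.1 An Inequality for Cut Balls

For Theorem 2, the uncertainty set is a large ball cut by $K$ half-spaces. Their normals are taken at a reference point $\tilde x$:
$$U=\{u:\|u\|\le R,\ V(\tilde x)u\le t\}.$$
Given an estimate $\bar\theta$ and a noise level $\sigma>0$, we solve
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,\bar\theta-\sigma u)\ge0\ \text{ for all }u\in U.\tag{5}$$
Let $\Delta(x,y)=\max_k\|v_k(x)-v_k(y)\|$.

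**Lemma 4.** Suppose that $\bar\theta=\theta^*+\sigma\xi$ with $\xi\in U$. Then every feasible point of (5) satisfies the true constraints. Moreover, $y\in\mathcal X$ is feasible for (5) whenever
$$g(y,\theta^*)\ge\sigma\big(t-V(\tilde x)\xi+2R\,\Delta(y,\tilde x)\mathbf 1\big).$$

The dimension enters only through $R$, and $R$ is multiplied by $\Delta(y,\tilde x)$. Thus decisions near $\tilde x$ pay almost nothing for the dimension, while the ball protects all other decisions. A single ellipsoid cannot do this.

**Example 5.** Let $\theta^*=0$ and let the samples be $\mathcal N(0,I)$.

(i) Write $\theta=(\theta_1,\theta_2,\theta')$. Minimize $x_1+x_2$ over $|x_1|,|x_2|\le1$ and $\|y\|\le1$, subject to
$$x_1+\theta_1+y^\top\theta'\ge0,\qquad x_2+\theta_2\ge0 .$$
Every data-dependent scale has $\liminf\sqrt n\,\mathrm{VaR}_\delta[f^*(\hat x_n(\hat\lambda))]\ge\sqrt{d/2}-O_\delta(1)$, whereas $c^*(\delta)\le4\chi_1^{-1}(1-\delta/2)$.

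(ii) Minimize $\sum_kw_kx_k$ over $[-1,1]^K$ subject to $x_k+\theta_k\ge0$, where the weights $w_k\propto2^{-k}$ sum to one. The optimum is unique. For every data-dependent scale the same limit is at least $\sqrt{2\log K}-O_\delta(1)$, whereas $c^*(\delta)=O_\delta(1)$.

#### 1.3.2 Selection of the Cuts

A vanishing fraction of the samples selects $\tilde x$ and $t$. We simulate the problem at a noise level larger than the error of this pilot sample. The simulation recovers the local cost of tightening the constraints, even when the primal or dual solution is not unique.

#### 1.3.3 Isoperimetry

The bound (3) pays for $K$ constraints twice, once for feasibility and once for cost. Theorem 3 avoids the second payment. Under a prior, $\theta^*$ and $\hat\theta_n$ behave like two independent draws around a common center. Gaussian isoperimetry then compares their optimal values as tightly as if the value function were linear.

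### 1.4 Related studies

Besides [17], the closest work is that of Xue, Sun and Yurochkin [16]. They calibrate one radius per constraint and obtain asymptotically exact feasibility. They assume smoothness, a unique primal-dual solution, strict complementarity and a positive definite Hessian. Lam and Qian [11] validate along a solution path and prove optimality relative to that path. Zrnic and Fithian [18] localize simultaneous inference around the best of finitely many candidates. Thind et al. [15] calibrate margins on returned decisions whose feasibility can later be checked. We know of no earlier result that determines the optimal value-at-risk among all algorithms or that extends (3) to non-unique optima.

Several ingredients are borrowed.

- The first step of Algorithm 1 is a version of the domain reduction in [17].
- Hong, Huang and Lam [10] split the data and rebuild an uncertainty set around an initial solution, for chance constraints.
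- Unequal allocation of risk among constraints is familiar from chance-constrained programming [13].
- Differentiating at an inflated noise level is the numerical delta method [9].
- The lower bound follows Le Cam's approach to superefficiency [12].
- The feasibility half of Theorem 18 is a posterior argument like that of Gupta [8]. The common center in its cost half resembles the construction of Besag and Clifford [2].

## 2 Preliminary

### 2.1 Technical lemmas

**Lemma 6 (Normal approximation).** Let $X_i\in\mathbf R^j$ be i.i.d. with mean zero and covariance $I$. Put
$$e_N=\sup_C\Big|\Pr\Big(N^{-1/2}\sum_{i\le N}X_i\in C\Big)-\mathcal N_I(C)\Big|,$$
where $C$ ranges over convex Borel sets. Then $e_N\to0$ [14], and $e_N\le400j^{1/4}\,\mathrm E\|X_1\|^3/\sqrt N$ [1].

**Lemma 7 (Gaussian isoperimetry [4]).** If $A$ is a Borel set with $\mathcal N_I(A)=p$ and $a>0$, then $\mathcal N_I\{u:\operatorname{dist}(u,A)<a\}\ge\Phi(\Phi^{-1}(p)+a)$.

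**Lemma 8 (Differentiability).** Let $F:\mathbf R^j\to\mathbf R$.

(i) If $F$ is nondecreasing in each coordinate, it is Fréchet differentiable almost everywhere [5].

(ii) $F$ is Fréchet differentiable at almost every point $y$ at which $F(y+h)-F(y)=O(\|h\|)$ (Stepanov's theorem [7, 3.1.9]).

### 2.2 Regular parameters

For closed $D\subseteq\mathcal X$ and $s\in\mathbf R^K$, put
$$\phi_D(\theta,s)=\min\{f(x):x\in D,\ g(x,\theta)\ge s\},\qquad\phi=\phi_{\mathcal X},$$
with $\min\emptyset=\infty$.

**Definition 9.** The parameter $\theta^*$ is *regular* if $S\ne\emptyset$ and there is a convex, positively homogeneous $\psi:\mathbf R^K\to\mathbf R$ such that
$$\phi_D(\theta^*,s)=\phi^*+\psi(s)+o(\|s\|)\qquad(s\to0)$$
for every closed $D$ that is a neighborhood in $\mathcal X$ of some point of $S$.

The function $\psi$ is nondecreasing and subadditive, so $|\psi(s)-\psi(s')|\le\psi(\mathbf 1)\|s-s'\|_\infty$. If $\psi(s)=\pi^\top s$, we call $\pi$ the shadow prices.

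**Proposition 10.**

(i) If $\mathcal X$ and $f$ are convex, each $g_k(\cdot,\theta^*)$ is concave, and $g(x,\theta^*)>0$ for some $x$, then $\theta^*$ is regular.

(ii) Take any problem (1) and any $\theta^*$. For Lebesgue-almost every $\beta\in\mathbf R^K$, the problem with constraints $g-\beta\ge0$ is either infeasible at $\theta^*$, or regular at $\theta^*$ with linear $\psi$.

Part (i) is a standard consequence of convex sensitivity analysis; see [3]. We use regularity through the next lemma.

**Lemma 11.** Let $\theta^*$ be regular and let $\omega>0$. There is a neighborhood $O$ of $S$ in $\mathcal X$ such that, for all $x\in O$ and all small $s$, some $y\in\mathcal X$ satisfies
$$\Delta(y,x)\le\omega,\qquad g(y,\theta^*)\ge s,\qquad f(y)\le\phi^*+\psi(s)+o(\|s\|),$$
uniformly in $x$.

## 3 The Optimal Constant

### 3.1 Geometric characterization

Let $\theta^*$ be regular. Define the closed convex set
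$$C(x,t,c)=\{u\in\mathbf R^d:\ V(x)u\le t,\ \ \psi(t-V(x)u)\le c\}.$$
It consists of the estimation errors that the margins $t$ cover and for which the unused margin costs at most $c$.

**Definition 12.** Let
$$q(c)=\sup_{x\in S,\ t\in\mathbf R^K}\mathcal N_\Sigma(C(x,t,c)),\qquad c^*(\delta)=\inf\{c:q(c)\ge1-\delta\},\qquad W=\min_{x\in S}\psi(r(x)).$$

**Proposition 13.**

(i) $\Psi(\theta^*,\lambda)=\phi^*+\lambda W+o(\lambda)$ as $\lambda\downarrow0$.

(ii) $0\le c^*(\delta)\le2\chi_1^{-1}(1-\delta/K)\,W$. The upper bound is an equality if $K=1$.

(iii) Suppose that $\psi(s)=\pi^\top s$ and $W>0$. For $x$ attaining $W$, put $w_k=\pi_kr_k(x)/W$ and $H=-\sum_kw_k\log w_k$. Then $c^*(\delta)/W$ is at most (4).

(iv) If $c>c^*(\delta)$, then $q(c)>1-\delta$. Hence $c^*(\delta')\to c^*(\delta)$ as $\delta'\uparrow\delta$.

By (i), the number to compare with (3) is $c^*(\delta)/W$. If $W=0$, then $c^*(\delta)=0$.

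### 3.2 Lower bound for all algorithms

**Theorem 14.** Let the samples be $\mathcal N(\theta^*,\Sigma)$. Consider any sequence of decision rules $\hat x$, which may be randomized and may use $\Sigma$. For every regular $\theta^*$ outside a Lebesgue null set,
$$\limsup_{n\to\infty}\sqrt n\,\big(\mathrm{VaR}_\delta[f^*(\hat x)]-\phi^*\big)\ge c^*(\delta).$$

## 4 Robust Optimization over a Cut Ball

### 4.1 Algorithm

Choose tolerances $\alpha,\varepsilon>0$ with $\alpha+4\varepsilon<\delta$. For $n\ge9$, put
$$\ell=\lfloor n^{2/3}\rfloor,\qquad N=n-2\ell,\qquad\tau=n^{-1/4},\qquad z=\chi_1^{-1}(1-\alpha/K),$$
$$p_1=1-\delta+\alpha+3\varepsilon,\qquad p_2=1-\delta+\alpha/2+2\varepsilon.$$
Let $\tilde\theta,\tilde\Sigma$ be the mean and covariance of the first $\ell$ samples. Let $\check\Sigma$ be the covariance of the next $\ell$, and $\bar\theta$ the mean of the last $N$. Both covariances are normalized by $\ell$. All selections are taken to be measurable.

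**Algorithm 1.**

1. Set $\mathcal Y=\{x\in\mathcal X:\ g(x,\tilde\theta)\ge-\tau\mathbf 1,\ f(x)\le\phi(\tilde\theta,\tau\mathbf 1)\}$.
2. Among the triples $(x,t,a)\in\mathcal Y\times\mathbf R^K\times\mathbf R$ with
$$\mathcal N_{\tilde\Sigma}\big\{u:\ V(x)u\le t,\ \ \phi\big(\tilde\theta,\tau(t-V(x)u)\big)\le a\big\}\ge p_1,\tag{6}$$
choose $(\tilde x,\tilde t,\tilde a)$ with $\tilde a$ within $\tau^2$ of the infimum. If there is no such triple, take $\tilde t=0$ and any $\tilde x\in\mathcal Y$ (any $\tilde x\in\mathcal X$ if $\mathcal Y=\emptyset$).
3. Put $\tilde V=V(\tilde x)$, $\check r=r(\tilde x;\check\Sigma)$ and $\hat t=\min(\tilde t,z\check r)$. If $\mathcal N_{\check\Sigma}\{u:\tilde Vu\le\hat t\}<p_2$, reset $\hat t=z\check r$.
4. Output a solution $\hat x$ of (5), if there is one, with $t=\hat t$, $R=(2\operatorname{tr}\check\Sigma/\varepsilon)^{1/2}$ and $\sigma=N^{-1/2}$.

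### 4.2 Theoretical analysis

**Theorem 15.** Algorithm 1 has the following properties.

(i) At every regular $\theta^*$,
$$\limsup_{n\to\infty}\sqrt n\,\big(\mathrm{VaR}_\delta[f^*(\hat x)]-\phi^*\big)\le c^*(\delta-\alpha-4\varepsilon).$$

(ii) Suppose that $\mathrm E[(u^\top(\theta^1-\theta^*))^4]\le\kappa(u^\top\Sigma u)^2$ for all $u$. Put $J=\min(K,d)$ and suppose that
$$8J\sqrt{\kappa/\ell}+400J^{7/4}\sqrt{\kappa/N}\le\varepsilon.$$
Then, for every problem and every $\theta^*$, the probability of returning a point that violates a true constraint is at most $\delta$.

(iii) Suppose that $S=\{x^*\}$, that $v_k(x^*)\ne0$ for all $k$, and that $\Psi(\theta^*,\lambda)\to\phi^*$ as $\lambda\downarrow0$. Regularity is not assumed. For each $c>2\chi_1^{-1}(1-\alpha/K)$ and all large $n$,
$$\mathrm{VaR}_\delta[f^*(\hat x)]\le\Psi(\theta^*,c/\sqrt n).$$

By Proposition 13(iv), part (i) matches Theorem 14 as $\alpha,\varepsilon\to0$. The sample size in (ii) is bounded in terms of $K$, $\kappa$ and $\varepsilon$ alone, and $\kappa=3$ for Gaussian samples. Part (iii) recovers the constant in (3) as $\alpha\uparrow\delta$. Its last two hypotheses are not stated in [17], but the final limit in that proof needs conditions of this kind.

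**Remark 16.** Problem (5) is convex if $\mathcal X$ and $f$ are convex, $b$ is concave and $V$ is affine. Step 2 is a global search, and we claim no polynomial running time. The convergence in (i) is pointwise in $\theta^*$. Proposition 19(ii) shows that no cost bound can be dimension-free at all sample sizes.

## 5 A Fixed Scale in Finite Samples

### 5.1 Guarantee for arbitrary problems

This section uses no regularity, and $\mathcal X$ may be unbounded. We only require (2) to have a measurable minimizer whenever it is feasible.

**Assumption 17.**

(i) $\theta^*\sim\mathcal N(\theta_0,\rho^2\Sigma)$, independently of the i.i.d. errors $\theta^i-\theta^*$.

(ii) The covariance estimate $\hat\Sigma$ used in $\hat x_n(\lambda)$ is independent of $(\theta^*,\hat\theta_n)$. For some $\eta\in[0,1)$, it satisfies $(1-\eta)^2\Sigma\preceq\hat\Sigma\preceq(1+\eta)^2\Sigma$ with probability at least $1-\eta$.

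(iii) $\xi=\sqrt n\,\Sigma^{-1/2}(\hat\theta_n-\theta^*)$ can be coupled with $G\sim\mathcal N_I$ so that $\Pr(\|\xi-G\|>\zeta)\le\zeta$.

For Gaussian errors one may take $\hat\Sigma=\hat\Sigma_n$, $\zeta=0$ and $\eta=O(\sqrt{(d+\log n)/n})$ [6]. For other errors one may estimate $\Sigma$ from held-out samples, and $\zeta\to0$ for fixed $d$ by the central limit theorem. The decision uses neither $\theta_0$ nor $\rho$.

**Theorem 18.** Under Assumption 17, let $z_1,z_2>0$ and
$$\lambda=\frac{z_1+\zeta}{(1-\eta)\sqrt n},\qquad\bar\lambda=(1+\eta)\lambda+\frac{z_2+\zeta}{\sqrt n}.$$
Then, for every problem and all $n,d,K$,
$$\Pr\big(f^*(\hat x_n(\lambda))>\Psi(\theta^*,\bar\lambda)\big)\le K\bar\Phi(z_1)+\bar\Phi(z_2)+\frac1\rho\sqrt{\frac dn}+\eta+\zeta.\tag{7}$$

The probability in (7) includes the draw of $\theta^*$. If its right side is $p$, Markov's inequality gives $\mathrm{VaR}_\delta[f^*(\hat x_n(\lambda))]\le\Psi(\theta^*,\bar\lambda)$ for each fixed $\theta^*$ outside a set of prior mass at most $p/\delta$. Theorem 3 is the case $z_1=\chi_1^{-1}(1-\delta/K)$, $z_2=\chi_1^{-1}(1-\delta)$.

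### 5.2 Sharpness

Put $T_K(c)=\inf_{z_1+z_2=c}\{K\bar\Phi(z_1)+\bar\Phi(z_2)\}$.

**Proposition 19.** Let the errors be Gaussian, let $\hat\Sigma=\Sigma=I$, and let $\theta^*\sim\mathcal N_I$.

(i) For each $\nu\in(0,1)$ there is a linear program with $d=K$ on which, for every $c>0$ and every data-dependent scale $\hat\lambda$,
$$\Pr\big(f^*(\hat x_n(\hat\lambda))>\Psi(\theta^*,\nu c/\sqrt n)\big)\ge1-e^{-T_K(c)}-\sqrt{d/n}.$$

(ii) For each $d$ there is a problem with $K=1$ such that
$$\Pr\big(f^*(\hat x)\le\Psi(\theta^*,\sqrt d/(20n))\big)\to0\qquad(d\to\infty),$$
uniformly over $n$ and over all decision rules.

Suppose that $T_K(c)=\delta<1/2$. As $n\to\infty$, Theorem 18 attains the constant $c$ with failure probability at most $\delta$. By (i), any smaller constant forces every choice of scale to fail with probability at least $\delta-\delta^2/2$ on some problem. By (ii), a dimension-free constant requires $n\gtrsim d$.

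## 6 Concluding remarks

Uniqueness of the optimum is not needed for a dimension-free value-at-risk, provided the uncertainty set is adapted to one reference solution. With suitable margins this is first-order optimal among all algorithms. A fixed ellipsoid already suffices for most parameters when the samples are Gaussian and $n\gg d$. An efficient implementation of Step 2 and a rate of convergence in Theorem 15(i) remain open.

## A Proofs

Put $L=\max_{k,x}\|v_k(x)\|$ and $B_M=\{u:\|u\|\le M\}$. Let $\mathcal D$ be the countable family of intersections of $\mathcal X$ with closed balls of rational center and radius; it contains $\mathcal X$. Put $\bar\phi_D=\min(\phi_D,1+\max f)$. Compactness and continuity give
$$g(x_n,\theta^*)\ge-o(1)\mathbf 1\ \text{ and }\ f(x_n)\le\phi^*+o(1)\quad\Longrightarrow\quad\operatorname{dist}(x_n,S)\to0.\tag{8}$$

### A.1 Proofs for the statements in Section 1

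**Proof of Lemma 4.** The choice $u=\xi$ in (5) gives the first claim. For $u\in U$ we have $\|\xi-u\|\le2R$ and $V(\tilde x)u\le t$. Hence
$$g(y,\bar\theta-\sigma u)=g(y,\theta^*)+\sigma V(y)(\xi-u)\ge g(y,\theta^*)+\sigma\big(V(\tilde x)\xi-t-2R\Delta(y,\tilde x)\mathbf 1\big)\ge0.\qquad\square$$

**Proof of Example 5.** Write $G=\sqrt n\,\hat\theta_n\sim\mathcal N_I$, and let $\hat r_k$ denote $r_k(\cdot\,;\hat\Sigma_n)$.

(i) Problem (2) separates into a problem in $(x_1,y)$ and a problem in $x_2$. A finite $f^*$ requires $\hat x_1\ge0$. Then no negative $x_1$ is feasible in (2) together with $y=G'/\|G'\|$. This forces
$$\sqrt n\,\hat\lambda\,\hat r_1\ge G_1+\|G'\|,$$
where $\hat r_1\to\sqrt2$ in probability at this $y$. Also $\sqrt n\,\hat x_2\ge\sqrt n\,\hat\lambda\,\hat r_2-G_2$ with $\hat r_2\to1$. Therefore
$$\sqrt n\,f^*\ge(G_1+\|G'\|)/\sqrt2-G_2-o_P(1).$$
The variable $\|G'\|-\sqrt d$ is bounded in probability uniformly in $d$, which gives the lower bound. Here $\psi(s)=s_1+s_2$ and $W=2$, so Proposition 13(ii) bounds $c^*$.

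(ii) A finite $f^*$ requires $\sqrt n\,\hat\lambda\,\hat r_k\ge G_k$ for every $k$. Hence $\sqrt n\,f^*\ge\max_kG_k-w^\top G-o_P(1)$. Both $\max_kG_k-\sqrt{2\log K}$ and $w^\top G$ are bounded in probability uniformly in $K$. On the other hand $W=1$ and $H=O(1)$, so Proposition 13(iii) applies. $\square$

### A.2 Proofs for the statements in Section 2

**Proof of Proposition 10.** (i) The function $\phi(\theta^*,\cdot)$ is convex and finite near $0$. It therefore equals $\phi^*+\psi(s)+o(\|s\|)$, where $\psi$ is its directional derivative at $0$.

Let $D$ be a closed neighborhood of $x\in S$. For small $s\ne0$, put $a=\|s\|^{1/2}$ and let $y$ attain $\phi(\theta^*,s/a)$. The point $x_s=(1-a)x+ay$ lies in $D$ for small $s$, and $g(x_s,\theta^*)\ge s$ by concavity. Moreover,
$$f(x_s)\le(1-a)\phi^*+a\,\phi(\theta^*,s/a)=\phi^*+\psi(s)+o(\|s\|).$$
The matching lower bound follows from $\phi_D\ge\phi$.

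(ii) By Lemma 8(i), for almost every $\beta$ all the functions $\bar\phi_D(\theta^*,\cdot)$, $D\in\mathcal D$, are differentiable at $\beta$. Take such a $\beta$ for which the shifted problem is feasible. Let $x$ be optimal for it, and let $D'$ be a closed neighborhood of $x$. Choose $D\in\mathcal D$ with $x\in D\subseteq D'$.

The difference $\bar\phi_D-\bar\phi_{\mathcal X}$ is nonnegative and vanishes at $\beta$, so the two gradients agree there. Both functions are continuous at $\beta$, so the truncation is inactive nearby. Since $\phi\le\phi_{D'}\le\phi_D$, the function $\phi_{D'}$ has the same derivative at $\beta$ as $\phi$. $\square$

**Proof of Lemma 11.** Cover $S$ by finitely many relatively open sets, each meeting $S$ and each having a closure of $\Delta$-diameter at most $\omega$. Let $O$ be their union. For $x\in O$, let $D$ be the closure of a member containing $x$, and let $y$ attain $\phi_D(\theta^*,s)$. Only finitely many $D$ occur, so the remainder is uniform. $\square$

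### A.3 Proofs for the statements in Section 3

**Proof of Proposition 13.** Let $x\in S$ attain $W$.

(i) Apply Lemma 11 with $s=\lambda(r(x)+\omega\|\Sigma\|^{1/2}\mathbf 1)$. The resulting $y$ has $g(y,\theta^*)\ge s\ge\lambda r(y)$. Since $\omega$ is arbitrary, $\Psi(\theta^*,\lambda)\le\phi^*+\lambda W+o(\lambda)$. By (8), the points $x_\lambda$ attaining $\Psi(\theta^*,\lambda)$ approach $S$. Hence
$$f(x_\lambda)\ge\phi(\theta^*,\lambda r(x_\lambda))=\phi^*+\lambda\psi(r(x_\lambda))+o(\lambda)\ge\phi^*+\lambda W-o(\lambda).$$

(ii) The sets $C$ are empty for $c<0$. Put $a=\chi_1^{-1}(1-\delta/K)$. Then $C(x,ar(x),2aW)$ contains $\{u:|V(x)u|\le ar(x)\}$, which has probability at least $1-\delta$.

Let $K=1$ and $W>0$. For any $x'\in S$, membership in $C(x',t,c)$ confines a standard normal variable to an interval of length $c/\psi(r(x'))\le c/W$. This gives equality.

(iii) Take $t_k=a_kr_k(x)$. The variable $\pi^\top V(x)u$ has standard deviation at most $W$. For $c=W\big(\sum_kw_ka_k+\chi_1^{-1}(1-\delta)\big)$, the union bound therefore gives
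$$q(c)\ge1-\delta/2-\sum_k\bar\Phi(a_k).$$
The choice $a_k=\chi_1^{-1}(1-\delta/K)$ proves the first bound in (4).

For the second, take $a_k=\sqrt{2\log(1/(\delta w_k))}$ if $w_k>0$, and let $a_k\to\infty$ if $w_k=0$. Since $\bar\Phi(a)\le\frac12e^{-a^2/2}$ for $a\ge0$, we get $q(c)\ge1-\delta$. Jensen's inequality gives $\sum_kw_ka_k\le\sqrt{2H+2\log(1/\delta)}$.

(iv) Take $c_1\in(c^*(\delta),c)$, and take $a>0$ with $c_1+2a\max_S\psi(r(\cdot))\le c$. For all $x'\in S$ and $t$, monotonicity and subadditivity of $\psi$ give
$$C(x',t,c_1)+\Sigma^{1/2}B_a\subseteq C(x',t+ar(x'),c).$$
By Lemma 7, $q(c)\ge\Phi(\Phi^{-1}(1-\delta)+a)>1-\delta$. $\square$

**Proof of Theorem 14.** For $c\in\mathbf R$, let
$$P_n(\theta,c)=\Pr\nolimits_\theta\big(g(\hat x,\theta)\ge0,\ f(\hat x)\le\phi(\theta,0)+c/\sqrt n\big).$$
For rational $c$ and integer $j$, let $E_{c,j}$ be the measurable set of $\theta$ with $P_n(\theta,c)\ge1-\delta$ for all $n\ge j$. We discard two countable families of null sets:

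- the points of $E_{c,j}$ that are not density points of $E_{c,j}$;
- the exceptional sets of Lemma 8(ii) for the functions $\bar\phi_D(\cdot,0)$, $D\in\mathcal D$.

Let $\theta^*$ be a remaining regular parameter.

*Step 1: symmetry of $\psi$.* We claim that
$$\psi(V(x)h)+\psi(-V(x)h)=0\qquad(x\in S,\ h\in\mathbf R^d).\tag{9}$$
Choose a neighborhood $D\in\mathcal D$ of $x$ on which $\Delta(\cdot,x)\le\omega$. The value $\phi_D(\theta^*+h,0)$ lies between the two values $\phi_D(\theta^*,-V(x)h\pm\omega\|h\|\mathbf 1)$. Thus
$$|\phi_D(\theta^*+h,0)-\phi^*-\psi(-V(x)h)|\le\psi(\mathbf 1)\,\omega\|h\|+o(\|h\|).$$
In particular $\bar\phi_D(\cdot,0)$ meets the condition of Lemma 8(ii) at $\theta^*$, so it is differentiable there. Add the estimates for $h$ and $-h$ and use homogeneity. The left side of (9) is then at most $2\psi(\mathbf 1)\omega\|h\|$ in absolute value. Letting $\omega\to0$ proves (9).

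*Step 2: the parameters for which one decision succeeds.* Fix $c<c'<c^*(\delta)$ and $M>0$. With $\sigma=n^{-1/2}$, put
$$A_n(x)=\{h\in B_M:\ g(x,\theta^*+\sigma h)\ge0,\ \ f(x)\le\phi(\theta^*+\sigma h,0)+\sigma c\}.$$
We claim that, for all large $n$,
$$\mathcal N_\Sigma(y-A_n(x))\le q(c')\qquad\text{for all }x\in\mathcal X,\ y\in\mathbf R^d.\tag{10}$$

Apply Lemma 11 at $\bar x\in S$ with $s=\sigma(-V(\bar x)h+\omega M\mathbf 1)$ and arbitrary $\omega$. This shows that
$$\phi(\theta^*+\sigma h,0)\le\phi^*+\sigma\big(\psi(-V(\bar x)h)+o(1)\big),\tag{11}$$
uniformly in $\bar x\in S$ and $h\in B_M$.

Suppose that $A_n(x)\ne\emptyset$. Then $g(x,\theta^*)\ge-\sigma LM\mathbf 1$ and $f(x)\le\phi^*+O(\sigma)$. By (8), there is $\bar x\in S$ with $M\Delta(x,\bar x)\le\omega_n$, where $\omega_n\to0$ does not depend on $x$. Put
$$s=\min\big(g(x,\theta^*)/\sigma,\ LM\mathbf 1\big),\qquad t=s+\omega_n\mathbf 1.$$
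Then $\|s\|_\infty\le LM$, and
$$f(x)\ge\phi(\theta^*,\sigma s)=\phi^*+\sigma(\psi(s)+o(1)).$$

Let $h\in A_n(x)$. We have $s+V(x)h\ge0$, and hence $t+V(\bar x)h\ge0$. The last display and (11) give $\psi(s)\le\psi(-V(\bar x)h)+c+o(1)$. By subadditivity and (9),
$$\psi(t+V(\bar x)h)\le\psi(s)+\psi(V(\bar x)h)+o(1)\le c+o(1)\le c'.$$
So $y-A_n(x)\subseteq C(\bar x,t+V(\bar x)y,c')$, which proves (10).

*Step 3: averaging.* Under $\theta^*+\sigma h$, the statistic $Y=\sqrt n(\hat\theta_n-\theta^*)\sim\mathcal N(h,\Sigma)$ is sufficient. The rule is therefore described by a kernel $Q_n(dx\mid y)$ that does not depend on $h$. With $\gamma$ the density of $\mathcal N_\Sigma$,
$$P_n(\theta^*+\sigma h,c)=\iint 1\{h\in A_n(x)\}\,Q_n(dx\mid y)\,\gamma(y-h)\,dy.$$
Average over $h\in B_M$. For $\|y\|\le M+\sqrt M$, integrate first in $h$ and use (10). For all other $y$ we have $\|y-h\|>\sqrt M$. Hence, for large $n$,
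$$\frac1{|B_M|}\int_{B_M}P_n(\theta^*+\sigma h,c)\,dh\le(1+M^{-1/2})^d\,q(c')+\mathcal N_\Sigma\{\|u\|>\sqrt M\}.$$
Since $q(c')<1-\delta$, we can fix $M$ so that the right side is less than $1-\delta$.

If the theorem failed at $\theta^*$, then $\theta^*\in E_{c,j}$ for some rational $c<c^*(\delta)$ and some $j$. As $\theta^*$ is a density point of this set, the left side would have limit inferior at least $1-\delta$. This is a contradiction. $\square$

### A.4 Proofs for the statements in Section 4

Put $\xi=\sqrt N(\bar\theta-\theta^*)$, which is independent of the first $2\ell$ samples. The union bound gives $\mathcal N_{\check\Sigma}\{\tilde Vu\le z\check r\}\ge1-\alpha/2\ge p_2$. So after Step 3 of the algorithm we always have
$$\hat t\le z\check r,\qquad\mathcal N_{\check\Sigma}\{u:\tilde Vu\le\hat t\}\ge p_2.\tag{12}$$

**Proof of Theorem 15(i).** We have $\tilde\theta-\theta^*=O_P(n^{-1/3})$, and both covariance estimates are consistent. Hence there is a deterministic sequence $a_n\to0$ such that, with probability tending to one,
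$$L\|\tilde\theta-\theta^*\|\le a_n\tau,\qquad\|\tilde\Sigma-\Sigma\|\le a_n,\qquad\|\check\Sigma-\Sigma\|\le a_n.\tag{13}$$
Condition on values of the first $2\ell$ samples that satisfy (13). All $o(1)$ terms below are uniform over such values.

The laws $\mathcal N_\Sigma$, $\mathcal N_{\tilde\Sigma}$ and $\mathcal N_{\check\Sigma}$ differ by $o(1)$ in total variation. The radius $R$ is bounded, and $\Pr(\|\xi\|>R)\le\varepsilon$ for large $n$ by Markov's inequality. Also,
$$\phi(\theta^*,s-a_n\tau\mathbf 1)\le\phi(\tilde\theta,s)\le\phi(\theta^*,s+a_n\tau\mathbf 1).\tag{14}$$
By (13) and (14), $S\subseteq\mathcal Y$ once $a_n\le1$. By (14) and regularity,
$$\phi(\tilde\theta,\tau s)=\phi^*+\tau(\psi(s)+o(1))\quad\text{uniformly for bounded }s.\tag{15}$$
Together with (8), this gives $\operatorname{dist}(\tilde x,S)\to0$.

*The selected margins.* Fix $c>c^*(\delta-\alpha-4\varepsilon)$. By Proposition 13(iv), there are $x^\circ\in S$ and $t^\circ$ with $\mathcal N_\Sigma(C(x^\circ,t^\circ,c))\ge p_1+\varepsilon$. Fix $M$ with $\mathcal N_\Sigma(B_M)\ge1-\varepsilon/2$.

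Apply (15) for $u\in C(x^\circ,t^\circ,c)\cap B_M$. It shows that $(x^\circ,t^\circ,a)$ satisfies (6) for some $a=\phi^*+\tau(c+o(1))$. Hence $\tilde a\le\phi^*+\tau(c+o(1))$.

Let $A$ be the set in (6) for the selected triple, intersected with $B_M$ and with $\{\tilde Vu\le z\check r\}$. Under each of the three normal laws, its probability is at least
$$p_1-\alpha/2-\varepsilon/2-o(1)=p_2+\varepsilon/2-o(1).$$
Thus the algorithm makes no reset for large $n$. Since $A\ne\emptyset$, we have $-LM\mathbf 1\le\hat t\le z\check r$, so $\hat t$ is bounded.

For $u\in A$, the inequality $\hat t\le\tilde t$ gives $\phi(\tilde\theta,\tau(\hat t-\tilde Vu))\le\tilde a$. By (15), $A\subseteq C(\tilde x,\hat t,c+o(1))$. The latter set is convex. By Lemma 6, with probability at least $p_2-\varepsilon-o(1)$,
$$\xi\in U\quad\text{and}\quad\psi(\hat t-\tilde V\xi)\le c+o(1).\tag{16}$$

*The cost.* Assume (16) and fix $\omega>0$. Apply Lemma 11 at $\tilde x$ with
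$$s=N^{-1/2}(\hat t-\tilde V\xi+2R\omega\mathbf 1)=O(N^{-1/2}).$$
By Lemma 4, the resulting $y$ is feasible for (5). Hence $\hat x$ exists, and it satisfies the true constraints. Therefore
$$f^*(\hat x)\le f(y)\le\phi^*+N^{-1/2}\big(c+2R\omega\psi(\mathbf 1)+o(1)\big).$$
Since $p_2-\varepsilon>1-\delta$, this holds with unconditional probability at least $1-\delta$ for large $n$. Use $N/n\to1$, then let $\omega\to0$ and $c\downarrow c^*(\delta-\alpha-4\varepsilon)$. $\square$

**Proof of Theorem 15(ii).** By Lemma 4, it suffices to show that $\Pr(\xi\in U)\ge1-\delta$. Condition on the first $\ell$ samples, and let $j\le J$ be the rank of $\tilde V$. If $j=0$, then (12) gives $\tilde V\xi\le\hat t$ surely.

Otherwise choose a $j\times d$ matrix $T$ with the same row space as $\tilde V$ and with $T\Sigma T^\top=I$. The condition $\tilde Vu\le\hat t$ is a convex condition on $Tu$. For $X=T(\theta^n-\theta^*)$, the Cauchy–Schwarz inequality gives
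$$\mathrm E\|X\|^4\le\kappa j^2,\qquad\mathrm E\|X\|^3\le\sqrt\kappa\,j^{3/2}.$$
As $\kappa\ge1$, the matrix $\Gamma=T\check\Sigma T^\top$ satisfies
$$\mathrm E\|\Gamma-I\|_F\le j\sqrt{\kappa/\ell}+j/\ell\le2J\sqrt{\kappa/\ell}.$$

The total variation distance between $\mathcal N_\Gamma$ and $\mathcal N_I$ is at most $2\|\Gamma-I\|_F$. This is trivial if $\|\Gamma-I\|_F>1/2$. Otherwise it follows from Pinsker's inequality and the bound $a-\log(1+a)\le a^2$ for $a\ge-1/2$. With (12) and Lemma 6, we obtain
$$\Pr(\tilde V\xi\le\hat t)\ge p_2-4J\sqrt{\kappa/\ell}-400J^{7/4}\sqrt{\kappa/N}.$$

Similarly, $\mathrm E\|\theta^n-\theta^*\|^4\le\kappa(\operatorname{tr}\Sigma)^2$ gives $\mathrm E|\operatorname{tr}\check\Sigma/\operatorname{tr}\Sigma-1|\le2\sqrt{\kappa/\ell}$. By Markov's inequality,
$$\Pr(\|\xi\|>R)\le\Pr(\operatorname{tr}\check\Sigma<\tfrac12\operatorname{tr}\Sigma)+\Pr(\|\xi\|^2>\operatorname{tr}\Sigma/\varepsilon)\le4\sqrt{\kappa/\ell}+\varepsilon.$$
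Hence $\Pr(\xi\in U)\ge p_2-2\varepsilon\ge1-\delta$. $\square$

**Proof of Theorem 15(iii).** Condition on (13) as before. Let $x_\lambda$ attain $\Psi(\theta^*,\lambda)$. By (8), $x_\lambda\to x^*$, so $g(x_\lambda,\theta^*)\ge\lambda r(x_\lambda)>0$ for small $\lambda$. It follows that $\phi(\theta^*,2\tau\mathbf 1)\to\phi^*$. By (14) and (8), the set $\mathcal Y$ contains $x^*$ and shrinks to it. Thus $\tilde x\to x^*$ and $\check r\to r(x^*)>0$.

By (12), the convex set $\{-z\check r\le\tilde Vu\le\hat t\}$ has $\mathcal N_{\check\Sigma}$-probability at least $p_2-\alpha/2=1-\delta+2\varepsilon$. So with probability at least $1-\delta+\varepsilon-o(1)$, we have $\xi\in U$ and $\hat t-\tilde V\xi\le2z\check r$.

The point $y=x_{c/\sqrt n}$ satisfies $\Delta(y,\tilde x)\to0$ and $\sqrt N\,g(y,\theta^*)\ge c\,r(x^*)-o(1)\mathbf 1$. Since $c>2z$, Lemma 4 gives $f^*(\hat x)\le f(y)=\Psi(\theta^*,c/\sqrt n)$ on this event for large $n$. $\square$

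### A.5 Proofs for the statements in Section 5

**Proof of Theorem 18.** After a linear change of parameters, assume $\Sigma=I$. Write $\sigma=n^{-1/2}$, $\hat\theta=\hat\theta_n$ and $\hat x=\hat x_n(\lambda)$. Realize the coupling so that $\theta^*$, $(\xi,G)$ and $\hat\Sigma$ are independent. Condition on a value of $\hat\Sigma$ that satisfies the bounds in Assumption 17(ii); this costs probability at most $\eta$. Then $\hat x$ is a function of $\hat\theta$.

Put $\theta'=\hat\theta-\sigma G$ and $F=\Psi(\cdot,(1+\eta)\lambda)$. Consider two events, both determined by $(\hat\theta,G)$:
$$E_1=\{\hat x\text{ exists and }v_k(\hat x)^\top G>z_1r_k(\hat x)\text{ for some }k\},$$
$$E_2=\big\{\operatorname{dist}\big(\theta',\{y:F(y)\ge F(\hat\theta)\}\big)\ge\sigma z_2\big\}.$$

*Step 1: success outside these events.* Suppose that neither event occurs and that $\|\xi-G\|\le\zeta$. Then some $y$ with $\|y-\theta^*\|\le\sigma(z_2+\zeta)$ has $F(y)\ge F(\hat\theta)$. Every $x$ with $g(x,\theta^*)\ge\bar\lambda r(x)$ satisfies $g(x,y)\ge(1+\eta)\lambda r(x)$. Hence
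$$F(\hat\theta)\le F(y)\le\Psi(\theta^*,\bar\lambda).$$
If the right side is infinite, there is nothing to prove. Otherwise $\hat x$ exists, $f(\hat x)\le F(\hat\theta)$, and
$$g(\hat x,\theta^*)=g(\hat x,\hat\theta)-\sigma V(\hat x)\xi\ge\big((1-\eta)\lambda-\sigma(z_1+\zeta)\big)r(\hat x)=0.$$
So $f^*(\hat x)\le\Psi(\theta^*,\bar\lambda)$.

*Step 2: change of law.* Let $\mu\sim\mathcal N(\theta_0,\rho^2I)$ and $G_1,G_2\sim\mathcal N_I$ be independent. We compare three laws for the pair $(\hat\theta,G)$:

- $P_0$ is its true law.
- $P_1$ is the law of $(\mu,G_1)$.
- $P_2$ is the law of $\big(\mu+\sigma G_1/\sqrt2,\ (G_1-G_2)/\sqrt2\big)$.

Translating $\mathcal N(\theta_0,\rho^2I)$ by a vector $a$ changes it by at most $\|a\|/(\rho\sqrt{2\pi})$ in total variation. Put $e=\rho^{-1}\sqrt{d/(2\pi n)}$. Conditioning on $(\xi,G)$ and on $(G_1,G_2)$, respectively, gives
$$\mathrm{TV}(P_0,P_1)\le e,\qquad\mathrm{TV}(P_1,P_2)\le e/\sqrt2.$$
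Therefore
$$P_0(E_1\cup E_2)\le P_1(E_1)+P_2(E_2)+\rho^{-1}\sqrt{d/n}.$$
Under $P_1$, the vector $G$ is independent of $\hat x$, so $P_1(E_1)\le K\bar\Phi(z_1)$.

*Step 3: isoperimetry.* Under $P_2$ we have $\theta'=\mu+\sigma G_2/\sqrt2$. Given $\mu$, the points $\hat\theta$ and $\theta'$ are thus i.i.d. $\mathcal N(\mu,\sigma^2I/2)$. Put
$$p=P_2\big(F(\theta')\ge F(\hat\theta)\mid\mu,\hat\theta\big).$$
This is the upper tail function of a random variable evaluated at an independent copy. Hence $P_2(p\le a)\le a$ for all $a\in[0,1]$, and $\Phi^{-1}(p)$ stochastically dominates a standard normal variable $Z$. Lemma 7 gives
$$P_2(E_2\mid\mu,\hat\theta)\le\bar\Phi\big(\Phi^{-1}(p)+\sqrt2\,z_2\big).$$
With $Z'$ an independent copy of $Z$, we conclude that
$$P_2(E_2)\le\mathrm E\,\bar\Phi(Z+\sqrt2\,z_2)=\Pr(Z'-Z>\sqrt2\,z_2)=\bar\Phi(z_2).$$
Adding the exceptional probabilities $\eta$ and $\zeta$ proves (7). $\square$

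**Proof of Proposition 19.** (i) Take positive weights $w_k$ with sum one and $w_1\ge\nu$. Minimize $w^\top x$ over $\mathbf R^K$ subject to $x+\theta\ge0$. Then $\Psi(\theta,\lambda)=\lambda-w^\top\theta$ and $\hat x_n(\lambda)=\lambda\mathbf 1-\hat\theta_n$.

Put $a=\sqrt n\,\hat\lambda$ and $G=\sqrt n(\hat\theta_n-\theta^*)$, with coordinates $G_k$. The event $f^*\le\Psi(\theta^*,\nu c/\sqrt n)$ requires $G\le a\mathbf 1$ and $\sum_kw_k(a-G_k)\le\nu c$. In particular it requires $G_1\ge a-c$.

By sufficiency, $a$ is a randomized function of $\hat\theta_n$. Under the law $P_1$ of the previous proof, it is independent of $G$. The event then has conditional probability at most
$$\big(1-\bar\Phi(a)-\bar\Phi(c-a)\big)\big(1-\bar\Phi(a)\big)^{K-1}\le e^{-T_K(c)}.$$
Returning to the true law changes the probability by at most $\sqrt{d/n}$.

(ii) Minimize $x_0\in\mathbf R$ subject to $x_0+y^\top\theta\ge0$ and $\|y\|=1$. Then $\Psi(\theta,\lambda)=\lambda-\|\theta\|$. So $f^*(\hat x)\le\Psi(\theta^*,\lambda)$ requires $\|\theta^*\|-\hat y^\top\theta^*\le\lambda$.

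Given the samples and $\hat y$, the parameter $\theta^*$ is normal with covariance $I/(n+1)$. Let $\Pi$ be the projection orthogonal to $\hat y$. Then $(n+1)\|\Pi\theta^*\|^2$ is conditionally noncentral $\chi^2_{d-1}$, and so it stochastically dominates $\chi^2_{d-1}$. With probability tending to one as $d\to\infty$, uniformly in $n$ and in the rule, we have $\|\Pi\theta^*\|^2\ge d/(4n)$ and $\|\theta^*\|\le2\sqrt d$. On this event,
$$\|\theta^*\|-\hat y^\top\theta^*\ge\frac{\|\Pi\theta^*\|^2}{2\|\theta^*\|}\ge\frac{\sqrt d}{16n}>\frac{\sqrt d}{20n}.\qquad\square$$
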